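\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\dbP{\mathbb{P}}
\def\V{\mathbb{V}}\def\dbB{\mathbb{B}}
\def\cD{\mathcal{D}}\def\cE{\mathcal{E}}\def\cJ{\mathcal{J}}
\def\cK{\mathcal{K}}\def\cL{\mathcal{L}}\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}\def\cP{\mathcal{P}}\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}\def\cX{\mathcal{X}}
\def\pa{\partial}\def\td{\nabla}\def\e{\varepsilon}\def\f{\varphi}
\def\1{\mathbf{1}}\def\bt{\mathbf{t}}\def\sd{\mathsf{d}}

\title{\bf Set Values of Drift-Controlled Games:\\ Integral Tests for Uniqueness and a Cubic Threshold}
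\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of equilibrium payoffs of the $N$-player game in which each player controls the drift of her own Brownian motion. Drifts lie in $[-1,1]$ and have a common even cost $c$, with $c''$ positive, nondecreasing and doubling on $(0,1]$. The Hamiltonian is single valued, and under a transversality condition the Nash system has exactly one classical solution $v$. We show that the payoffs of exact, path dependent equilibria can nevertheless fill a neighborhood of $v$. Assume transversality, and that the players' terminal first order conditions have a nondegenerate common solution. Then this happens if and only if
\[
\int_0^1\frac{du}{u\,I(u)^2}<\infty,\qquad I(u):=1+\int_u^1\frac{ds}{c''(s)},
\]
and otherwise the equilibrium is unique. If instead the surfaces on which the controls change sign are separated and a rank condition holds, the sharp test has exponent $2/3$ in place of $2$. For $c(u)=|u|^q/q$ and periodic H\"older data we obtain a threshold on every horizon. If $2\le q<3$, the set value is a singleton for a residual set of data. If $q>3$, it has nonempty interior for an open dense set of those data for which the control constraint is inactive at the terminal time. The equilibria are built from subsolutions of the set-valued HJB equation of \.{I}\c{s}eri and Zhang.
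\end{abstract}

\noindent{\bf MSC2020.} 91A15, 49N70, 49L12, 60H30, 49J53

\medskip
\noindent{\bf Keywords.} Set values, nonzero sum games, set-valued HJB equation, Nash system, path dependent equilibria, integral test

\section{Introduction}

This paper concerns the game in which player $i\in\{1,\dots,N\}$ observes the path of $X=(X^1,\dots,X^N)$, chooses $\alpha^i\in[-1,1]$, and maximizes
\begin{equation}\label{game}
J_i:=\E\Big[g^i(X_T)+\int_t^T\big[f^i(s,X_s)-c(\alpha^i_s)\big]ds\Big],\qquad dX^i_s=\alpha^i_s\,ds+dB^i_s,\quad X_t=x.
\end{equation}
Its set value $\V(t,x)\subset\R^N$, introduced by Feinstein-Rudloff-Zhang \cite{FRZ}, consists of the limits of payoffs of approximate Nash equilibria. \.{I}\c{s}eri-Zhang \cite{IZ} developed a PDE theory for the set values of multivariate control problems, with games as a declared goal. Their equation moves the boundary of $\V(t,x)$, and it presupposes that the terminal singleton $\{g(x)\}$ opens at once into a body with interior. In a control problem the controller's free choice can produce such a body. In \eqref{game} with strictly convex $c$ there seems to be no choice left: each player has a unique dominant action in the Hamiltonian, the noise is nondegenerate, and backward induction suggests a single outcome. So we ask:
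\begin{equation}\label{question}
\mbox{\it When is the set value of the game a point, and when is it a body?}
\end{equation}

For costs with $c''$ positive, nondecreasing and doubling on $(0,1]$, the answer is governed by
\begin{equation}\label{theta}
\theta_p(u):=\int_0^u\frac{ds}{s\,I(s)^p},\qquad I(s):=1+\int_s^1\frac{ds'}{c''(s')}.
\end{equation}
Let $v$ be a classical solution of the Nash system. Player $j$'s Markov control changes sign on the \emph{switching surface} $\{\pa_jv^j=0\}$. In the first two items below we assume that $\pa_jv^j$ vanishes transversally, which implies that $v$ is unique. Our contributions are the following.
\begin{itemize}
\item Suppose that all $N$ switching surfaces meet at a nondegenerate point at time $T$. If $\theta_2=\infty$, the equilibrium is unique and $\V=\{v\}$. If $\theta_2<\infty$, the payoffs of exact equilibria fill a neighborhood of $v(t,x)$ for all $t<T$ and all $x$. We also determine the rate at which the set opens (Theorem \ref{thm-junction}).
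\item If the switching surfaces are separated and a rank condition holds at one point, the same alternative is decided by $\theta_{2/3}$ (Theorem \ref{thm-twist}).
\item Let $c(u)=|u|^q/q$, let the data be periodic and H\"older, and let $T$ be arbitrary. For $2\le q<3$ the set value is generically a singleton. For $q>3$ it generically has interior, among data with $|\pa_jg^j|<1$ (Theorem \ref{thm-generic}).
\end{itemize}
In particular, a game with smooth data and quartic costs can have a unique solution of its Nash system and an open set of equilibrium payoffs. The Markov equilibrium is then strictly Pareto dominated by another equilibrium.

The set-valued HJB equation explains these tests. In that equation the vector of continuation payoffs may diffuse along the boundary with any tangential volatility $\zeta$, at a price proportional to the curvature. Let $a=(c')^{-1}$ be the best response. On a body of size $\rho$, a volatility $\zeta$ changes player $j$'s action by about $a'\zeta$, and hence changes the payoff flow of the others by the same order. The outward speed is roughly
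\[
\sup_\zeta\Big[a'(\pa_jv^j)\,\zeta-\frac{\zeta^2}{2\rho}\Big]=\frac\rho2\,a'(\pa_jv^j)^2 .
\]
This growth is concentrated near the switching surface, where its mass is $\int a'(z)^2dz=\int du/c''(u)$. In time $h$ the state accumulates local time $\sqrt h$ there. Near a point where all surfaces meet, the body therefore doubles in time $I^{-2}$, and it can grow out of a point if these times are summable. A single surface only widens the body in one direction, and the remaining directions follow more slowly. This changes the doubling time to $I^{-2/3}$.

\medskip
{\bf Related literature.} Existence of Markov equilibria in nondegenerate games is classical, see Friedman \cite{Friedman} and Hamad\`ene-Lepeltier-Peng \cite{HLP}, and Hamad\`ene-Mu \cite{HM} for bang-bang controls. When the equilibrium Hamiltonian is single valued and Lipschitz, uniqueness among path dependent equilibria follows from Pardoux-Peng \cite{PP}, and Qiao-Zhang \cite{QZ} show that the set value is then a singleton. Iijima-Kasahara \cite{IK} develop uniqueness through Brownian noise in economic models, and Wang \cite{Wang} proves generic uniqueness in a two-player game with quadratic costs. For merely continuous Hamiltonians, \cite{QZ} represents $\V$ through approximate selectors, and \cite{FRZ} represents it as the nodal set of an auxiliary value function. These representations do not decide \eqref{question}, and we know of no earlier sharp criterion for \eqref{game}.

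Constructing equilibria by keeping continuation payoffs inside a set is the self-generation method of Abreu-Pearce-Stacchetti \cite{APS}. Its continuous time form, with tangential volatility paid for by curvature, is due to Sannikov \cite{Sannikov}; see also Soner-Touzi \cite{ST} and \cite{IZ}. Cooperation before a deadline, supported by stakes that shrink to zero, appears under perfect monitoring in Bernheim-Dasgupta \cite{BD} and Kamada-Kandori \cite{KK}. The test $\theta_2$ has the form of Gripenberg's test \cite{Grip} for Volterra equations with kernel $t^{-1/2}$.

Section \ref{sect-game} introduces the game and states the two tests, and Section \ref{sect-basic} collects estimates. Section \ref{sect-sub} turns subsolutions into exact equilibria. Sections \ref{sect-upper} and \ref{sect-lower} prove the two halves of the tests. Section \ref{sect-generic} treats generic games, Section \ref{sect-further} discusses the scope of the results, and the Appendix contains the technical proofs.

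\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item $e_j$: the coordinate vectors; $\dbB$: the closed unit ball of $\R^N$;
\item $\td v=(\pa_jv^i)_{ij}$: the Jacobian; $M_j$: the $j$-th column of a matrix $M$;
\item $\cL:=\pa_t+\frac12\Delta$, and $\cP_h$: the heat semigroup of $\frac12\Delta$;
\item for any It\^o process $u$ we write $du=\cL u\,ds+\sum_l\pa_lu\,dB^l$, and we identify a function $u$ with the process $u(s,X_s)$;
\item $C$: a constant that may change from line to line; $\asymp$: equality up to such constants.
\end{itemize}

\section{The game and its set value}\label{sect-game}

Fix $N\ge2$ and $T>0$. As in \cite{FRZ,QZ} we use the weak formulation. Given $(t,x)$, let $X_s:=x+B_s-B_t$, where $B$ is an $N$-dimensional Brownian motion under $\dbP$. A control $\alpha^i$ is a $[-1,1]$-valued process on $[t,T]$, progressively measurable for the augmented filtration of $X$. Let $\dbP^\alpha$ be the Girsanov measure under which $X$ has drift $\alpha$, and define $J(t,x,\alpha)\in\R^N$ by \eqref{game} under $\dbP^\alpha$.

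We call $\alpha$ an $\e$-equilibrium if no player gains more than $\e$ by a unilateral change of control, and an equilibrium if $\e=0$. The \emph{raw set value} and the \emph{set value} are
\[
\V_0(t,x):=\{J(t,x,\alpha):\alpha\text{ an equilibrium}\},\quad
\V(t,x):=\bigcap_{\e>0}{\rm cl}\{J(t,x,\alpha):\alpha\text{ an $\e$-equilibrium}\}.
\]
Clearly $\V_0\subset\V$. Our inner bounds are for $\V_0$ and our outer bounds are for $\V$. The following assumption is always in force.

\begin{assum}\label{assum}
(i) $f$, $\td g$, $\td^2g$ are bounded, and $f$, $\td^2g$ are uniformly H\"older continuous.

(ii) $c\in C^2([-1,1])$ is even, $c''$ is positive and nondecreasing on $(0,1]$, and $c''(2u)\le C_0c''(u)$ for $0<u\le\frac12$.
\end{assum}

Let $H(z):=\max_{|u|\le1}[uz-c(u)]$, with maximizer $a(z)=H'(z)$. For $z\in\R^{N\times N}$ put $F^i(z):=H(z_{ii})+\sum_{j\ne i}z_{ij}a(z_{jj})$. The Nash system is
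\begin{equation}\label{Nash}
\cL v+f+F(\td v)=0,\qquad v(T,\cdot)=g.
\end{equation}
A solution is \emph{classical} if $v-g\in C_b^{1+\beta/2,\,2+\beta}([0,T]\times\R^N)$ for some $\beta>0$. Given such a $v$, set
\[
\phi_j:=\pa_jv^j,\qquad \bar a^j:=a(\phi_j),\qquad M_{ij}:=\pa_jv^i\,\1_{\{i\ne j\}} .
\]
Thus $\bar a$ is the Markov equilibrium, and $M_j$ is the effect of player $j$'s action on the others. We consider the following transversality and separation conditions, with infima over $[0,T]\times\R^N$:
\begin{align}
&\inf\big(|\phi_j|+|\td\phi_j|\big)>0\quad\text{for all }j;\tag{T}\label{T}\\
&\inf\big(|\phi_i|+|\phi_j|\big)>0\quad\text{for all }i\ne j.\tag{S}\label{S}
\end{align}
At $t=T$ these are conditions on $g$ alone. If either holds there, then by uniform continuity it holds on some interval $[T_0,T]$, to which our results can be applied.

\begin{lem}\label{lem-Nash}
The system \eqref{Nash} has a classical solution. A classical solution satisfying \eqref{T} is the only classical solution.
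\end{lem}
The proof is in the Appendix. We fix a classical solution $v$ from now on.

\begin{defn}\label{defn-points}
In this definition all functions are evaluated at $(T,x^*)$, so only $g$ and $c$ are involved.

(i) $x^*$ is a \emph{junction} if $\phi=0$ and the matrices $\td\phi$ and $M$ are invertible.

(ii) Suppose that $\phi_1=0$, $\td\phi_1\ne0$, and $0<|\phi_l|<c'(1)$ for $l\ge2$. Let $A$ have the columns
\[
A_1:=\pa_1M_1,\qquad A_l:=\pa_lM_1+a'(\phi_l)M_{l1}M_l,\quad l\ge2 .
\]
We call $x^*$ a \emph{twist point} if $M_1$ and $\{A\xi:\xi\cdot\td\phi_1=0\}$ together span $\R^N$.
\end{defn}

A junction is a nondegenerate solution of the first order conditions of the static game $g$. For $N=2$ the spanning condition in (ii) reads $\pa_{11}g^1\,\pa_2g^1\,\pa_1g^2\ne0$.

Whether $\theta_p(u)$ in \eqref{theta} is finite does not depend on $u\in(0,1]$. When $\theta_2<\infty$, define for small $h>0$
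\[
\varrho(h):=c'(u)^2/u,\qquad\text{where }\theta_2(u)=h .
\]

\begin{thm}\label{thm-junction}
Let Assumption \ref{assum} and \eqref{T} hold.

(i) If $\theta_2=\infty$, then for every $(t,x)$ the only equilibrium is $\bar a(s,X_s)$, and $\V(t,x)=\{v(t,x)\}$.

(ii) If $\theta_2<\infty$ and there is a junction $x^*$, then $v(t,x)$ is an interior point of $\V_0(t,x)$ for all $t<T$ and $x\in\R^N$. Moreover, there are $C>0$ and points $x^*(t)\to x^*$ such that, for $t$ close to $T$,
\begin{equation}\label{size}
\begin{aligned}
\V(t,x)&\subset v(t,x)+C\varrho\big(C(T-t)\big)\dbB&&\text{for all }x,\\
\V_0(t,x)&\supset v(t,x)+C^{-1}\varrho\big((T-t)/C\big)\dbB&&\text{for }x=x^*(t).
\end{aligned}
\end{equation}
\end{thm}

\begin{thm}\label{thm-twist}
Let Assumption \ref{assum} and \eqref{T} hold.

(i) If $\theta_{2/3}=\infty$ and \eqref{S} holds, then for every $(t,x)$ the only equilibrium is $\bar a(s,X_s)$, and $\V(t,x)=\{v(t,x)\}$.

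(ii) If $\theta_{2/3}<\infty$ and there is a twist point, then $v(t,x)$ is an interior point of $\V_0(t,x)$ for all $t<T$ and $x\in\R^N$.
\end{thm}

\begin{eg}\label{eg-power}
(i) Let $c(u)=|u|^q/q$ with $q\ge2$. Then $I$ is bounded for $q<3$, $I(u)\asymp\log(e/u)$ for $q=3$, and $I(u)\asymp u^{3-q}$ for $q>3$. So $\theta_2<\infty$ exactly when $q\ge3$, and $\theta_{2/3}<\infty$ exactly when $q>3$. The opening rate is
\[
\varrho(h)\asymp h^{\frac{2q-3}{2q-6}}\quad(q>3),\qquad \varrho(h)=e^{6-12/h}\quad(q=3).
\]

(ii) If $c''(u)\asymp u\log^b(e/u)$, then $\theta_2<\infty$ exactly when $b<\frac12$, and $\theta_{2/3}<\infty$ exactly when $b<-\frac12$.

(iii) Take $N=2$, a power cost and a short horizon. For $g=(\cos x_1+\sin x_2,\ \cos x_2+\sin x_1)$ the origin is a junction, and the equilibrium is unique if and only if $q<3$. For $g=(\frac12\cos(x_1-x_2)+\sin x_2,\ \frac12\sin(x_1-x_2))$, condition \eqref{S} holds and the origin is a twist point. The equilibrium is then unique if and only if $q\le3$.\qed
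\end{eg}

\section{Some basic estimates}\label{sect-basic}

For $z,w>0$ put $k(z):=a(z)/z$, with $k(0):=k(0+)\in(0,\infty]$, and
\[
k_w(\cdot):=k(|\cdot|+w),\quad r(w):=\frac{w}{k(w)},\quad \Lambda(w):=\int_w^\infty k(z)^2dz,\quad \Theta_p(w):=\int_0^w\frac{dz}{z\Lambda(z)^p}.
\]
Here $w$ will be the width of a layer around a switching surface, and $r(w)$ the size of the corresponding body. The next three lemmas are proved in the Appendix.

\begin{lem}\label{lem-a}
The function $a$ is odd, H\"older continuous, and concave on $[0,\infty)$. In particular $k$ is nonincreasing and $k(z)\le2k(2z)$. For all small $\beta>0$:

(i) $\beta k\le a'\le k$ on $(0,c'(1))$, and $k(z)\le Cz^{\beta-1}$;

(ii) $|a(z+s)-a(z)|\le\min\big\{2k(|z|)|s|,\ 4k_w(z)|s|+8r(w)k_w(z)^2\big\}$ for $z,s\in\R$, $w>0$;

(iii) $\Lambda(w)\le2k(w)$, and hence $r(w)\Lambda(w)\le2w$;

(iv) $\Theta_p(c'(u))\asymp\theta_p(u)$ and $r(c'(u))=c'(u)^2/u$ for $0<u\le1$.
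\end{lem}

Fix such a $\beta\in(0,1)$, no larger than the H\"older exponents of $v-g$ and $g$, and set
\[
\cK:=1+\sum_j|\phi_j|^{\beta-1},\qquad \sd:=\min_j|\phi_j| .
\]

\begin{lem}\label{lem-occ}
Under \eqref{T}, for $s\in[0,T]$, $0<h\le2T$ and $w>0$,
\[
\cP_h\big[k_w(\phi_j(s,\cdot))^2\big]\le C\Lambda(w)h^{-1/2},\qquad \cP_h\big[\cK(s,\cdot)\big]\le Ch^{(\beta-1)/2}.
\]
\end{lem}

Since $f$ is only H\"older, $\td v(s,X_s)$ need not be a semimartingale. We use a regularization of Whitney type.

\begin{lem}\label{lem-reg}
Under \eqref{T} there is a matrix function $W$, with $W$ and $\td W$ bounded and continuous, which is an It\^o process along $X$ with diffusion coefficient $\td W$, and satisfies
\[
|W-\td v|\le C\sd^{1+\beta},\qquad|\td W-\td^2v|\le C\sd^\beta,\qquad|\cL W|\le C\cK .
\]
\end{lem}
We write $\tilde\phi_j:=W_{jj}$ and $\tilde M_{ij}:=W_{ij}\1_{\{i\ne j\}}$. Wherever $|\phi_j|$ is small enough,
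\begin{equation}\label{tildephi}
\tfrac12|\phi_j|\le|\tilde\phi_j|\le2|\phi_j|,\qquad|\td\tilde\phi_j|\ge C^{-1}.
\end{equation}

We next describe equilibria through their deviation from $v$. For $\zeta\in\R^{N\times N}$ let
\[
G(\zeta):=F(\td v+\zeta)-F(\td v),\qquad\delta_j:=a(\phi_j+\zeta_{jj})-a(\phi_j).
\]
Since $H'=a$ is monotone, the definition of $F$ and Lemma \ref{lem-a} give
\begin{equation}\label{G}
|G(\zeta)-M\delta-\zeta\bar a|\le C|\zeta||\delta|,\qquad|G(\zeta)|\le C(1+|\zeta|),\qquad|G(\zeta)|\le C_G\cK|\zeta| .
\end{equation}
The following lemma is the usual BSDE description of equilibria, cf.\ \cite{HLP,QZ}.

\begin{lem}\label{lem-BSDE}
(i) Suppose that $\zeta$ is progressively measurable and square integrable, and that
\begin{equation}\label{D}
dD_s=-G(\zeta_s)\,ds+\zeta_s\,dB_s
\end{equation}
on $[t,T]$, with $D_t=y\in\R^N$ and $D_T=0$. Then $v(t,x)+y\in\V_0(t,x)$.

(ii) Let $\alpha$ be an $\e$-equilibrium at $(t,x)$, $\e\ge0$. There are $D$ and a square integrable $\zeta$ with $dD=-\hat G\,ds+\zeta\,dB$, $D_T=0$, $|D|\le C$, $|J(t,x,\alpha)-v(t,x)-D_t|\le N\e$, and
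\begin{equation}\label{hatG}
|\hat G^i|\le C\Big(|\zeta|+m+\sum_{j\ne i}|\delta_j|\Big),\qquad m:=\sum_j|\alpha^j-a(\phi_j+\zeta_{jj})| .
\end{equation}
Moreover $\E\int_t^Tm\,ds\to0$ as $\e\to0$, uniformly in $(t,x,\alpha)$, and $m=0$ a.e.\ if $\e=0$.
\end{lem}

\begin{proof}
For any $\alpha$, let $(Y^i,Z^i)$ solve the scalar Lipschitz BSDE with terminal value $g^i(X_T)$ and generator $f^i+H(z_i)+\sum_{j\ne i}z_j\alpha^j$. By the comparison theorem \cite{EPQ}, $Y^i$ is the value process of player $i$ against $(\alpha^j)_{j\ne i}$. By Girsanov's theorem,
\begin{equation}\label{regret}
Y^i_t-J_i(t,x,\alpha)=\E^{\alpha}\int_t^T\big[H(Z_{ii})-\alpha^iZ_{ii}+c(\alpha^i)\big]ds .
\end{equation}

(i) Take $\alpha^j:=a(\phi_j+\zeta_{jj})$. Then $(Y,Z)=(v+D,\td v+\zeta)$, and the right side of \eqref{regret} vanishes.

(ii) Set $D:=Y-v$ and $\zeta:=Z-\td v$. Since $g$ is Lipschitz, $Y-g(X)$ is bounded, and so is $D$. The bound \eqref{hatG} follows from
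\[
\hat G^i=H(\phi_i+\zeta_{ii})-H(\phi_i)+\sum_{j\ne i}\big[\zeta_{ij}\alpha^j+M_{ij}(\alpha^j-\bar a^j)\big].
\]
The left side of \eqref{regret} lies in $[0,\e]$. The integrand is at least $c(\alpha^i)+c(u)-2c(\frac{\alpha^i+u}2)$, where $u=a(Z_{ii})$. As $c$ is strictly convex on a compact interval, $\E^\alpha\int m\,ds\to0$ uniformly. The same holds under $\dbP$, because $m$ is bounded and the Girsanov densities and their inverses have uniformly bounded moments.
\end{proof}

\section{Subsolutions of the set-valued HJB equation}\label{sect-sub}

We regard \eqref{D} as a forward equation controlled by $\zeta$, and try to keep $D$ in a moving ellipsoid $P_s\dbB$ that eventually collapses. Since $G$ is not Lipschitz, a feedback $\zeta=\zeta(D)$ need not give a strong solution. The next theorem avoids this difficulty by freezing the feedback on short intervals.

\begin{thm}\label{thm-sub}
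Let $t_0\le\tau\le T$ be stopping times. Let $P$ be a bounded, continuous, adapted $\R^{N\times N}$-valued process on $[t_0,\tau]$ which is an invertible It\^o process on $[t_0,\tau)$. Suppose that $\eta_s(\nu)\in\R^{N\times N}$ is progressively measurable and continuous in the unit vector $\nu$, with $\nu^\top\eta(\nu)=0$ and $\int_{t_0}^s\sup_\nu|\eta|^2<\infty$ for $s<\tau$. Define $\zeta(\nu)$ by its columns $\zeta_l(\nu):=(\pa_lP)\nu+P\eta_l(\nu)$. Assume that, a.e.\ on $[t_0,\tau)$ and for all $\nu$,
\begin{equation}\label{sub}
\cS:=\nu^\top P^{-1}\Big[(\cL P)\nu+\sum_l(\pa_lP)\eta_l+G(\zeta(\nu))\Big]-\frac12|\eta|^2\ge0 .
\end{equation}
Then for every $\mathcal F_{t_0}$-measurable $U_0$ with $|U_0|<1$ there is a square integrable $\zeta$ such that the solution of \eqref{D} with $D_{t_0}=P_{t_0}U_0$ satisfies $D_s\in P_s\dbB$ on $[t_0,\tau]$.
\end{thm}

\begin{rem}
When $P$ is a smooth function of $(t,x)$, $\cS$ is a positive multiple of the expression maximized in the set-valued HJB equation of \cite{IZ}, for the sets $v+P\dbB$ and the generator $f+F$, at the boundary point $v+P\nu$. The matrix $\eta$ parametrizes the tangential volatility. So \eqref{sub} says that $v+P\dbB$ is a subsolution. This interpretation is not used in the proofs.\qed
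\end{rem}

\begin{proof}
{\bf Step 1.} Suppose that $\zeta=\zeta(\nu)$ on some interval, with $\nu$ frozen. By It\^o's formula, $U:=P^{-1}D$ satisfies $dU=\mu\,ds+\tilde\eta\,dB$, where
\[
\tilde\eta_l=\eta_l+P^{-1}(\pa_lP)(\nu-U),\qquad \mu=-P^{-1}\Big[(\cL P)U+\sum_l(\pa_lP)\tilde\eta_l+G(\zeta(\nu))\Big].
\]
The drift $2U\cdot\mu+|\tilde\eta|^2$ and the diffusion coefficient $2U^\top\tilde\eta$ of $|U|^2$ are polynomials in $U$. At $U=\nu$ they equal $-2\cS\le0$ and $0$. Hence there is a process $\Phi$, independent of $\nu$ and integrable on compact subintervals of $[t_0,\tau)$, such that for $|U|\le1$,
\begin{equation}\label{Ubounds}
|\mu|+|\tilde\eta|^2\le\Phi,\qquad 2U\cdot\mu+|\tilde\eta|^2\le\Phi|U-\nu|,\qquad|U^\top\tilde\eta|^2\le\Phi|U-\nu|^2 .
\end{equation}

{\bf Step 2.} Put $\tau_0:=t_0$. If $\tau_n<\tau$, let $\nu^n:=U_{\tau_n}/|U_{\tau_n}|$, or $e_1$ if $U_{\tau_n}=0$. Use $\zeta(\nu^n)$ until
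\[
\tau_{n+1}:=\inf\big\{s\ge\tau_n:|U_s-U_{\tau_n}|=\tfrac12(1-|U_{\tau_n}|)\big\}\wedge\tau .
\]
On each such interval $D$ is given by explicit integrals, $|U|<1$, and $|U-\nu^n|\le3(1-|U|^2)$. By \eqref{Ubounds}, the process $\log(1-|U|^2)$ has drift at least $-C\Phi$ and squared diffusion coefficient at most $C\Phi$.

Let $\tau_\infty:=\lim\tau_n$. Almost surely on $\{\tau_\infty<\tau\}$, it follows that $1-|U|$ stays away from $0$ on $[t_0,\tau_\infty)$, and that $U$ has a limit at $\tau_\infty$. This contradicts the definition of the $\tau_n$. So $\tau_\infty=\tau$, and $D\in P\dbB$ on $[t_0,\tau)$.

Finally, $D$ is bounded and $|G(\zeta)|\le C(1+|\zeta|)$. It\^o's formula for $|D|^2$ and localization give $\E\int_{t_0}^\tau|\zeta|^2ds<\infty$. Thus $D$ extends continuously to $\tau$, and $D_\tau\in P_\tau\dbB$.
\end{proof}

\section{The uniqueness of equilibria}\label{sect-upper}

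This section proves part (i) of Theorems \ref{thm-junction} and \ref{thm-twist}, and the first line of \eqref{size}. We use Khas'minskii's lemma \cite{Khas}: if $\cW\ge0$ and $\E\int_s^{t'}\cW(u,X_u)du\le\frac12$ for every starting point $(s,y)$ with $t\le s\le t'$, then $\E\exp\int_s^{t'}\cW(u,X_u)du\le2$ for the same starting points.

\begin{prop}\label{prop-upper}
Assume \eqref{T}. Let $p=2$, or let $p=2/3$ and assume \eqref{S}. There are $b,C>0$ such that, whenever $0<w_0\le1$ and $T-t<b\,\Theta_p(w_0)$,
\[
\V(t,x)\subset v(t,x)+2r(w_0)\dbB\quad(p=2),\qquad\V(t,x)\subset v(t,x)+Cw_0\dbB\quad(p=2/3).
\]
\end{prop}

\begin{proof}
Take an $\e$-equilibrium and the processes $D,\zeta,m$ of Lemma \ref{lem-BSDE} (ii).

{\bf Step 1.} Fix $0<w\le1$ and write $k_j:=k_w(\phi_j)$. If $p=2$, put $\mu:=1$ and $\omega_i:=1$.

If $p=2/3$, put $\mu:=\Lambda(w)^{-1/3}\le C$, and choose $b_0>0$ such that the sets $\{|\phi_i|\le3b_0\}$ are disjoint. By mollification there are smooth $\vartheta_i(t,x)\in[0,1]$ with bounded derivatives, equal to $1$ on $\{|\phi_i|\le b_0\}$ and to $0$ on $\{|\phi_i|\ge3b_0\}$. Put $\omega_i:=1+\mu^{-2}\vartheta_i^2$.

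In both cases $|\td\omega_i|\le C\mu^{-1}\omega_i^{1/2}$ and $\omega_i+|\cL\omega_i|\le C\mu^{-2}$. Define
\[
\Xi:=\sum_i\omega_i|D^i|^2,\qquad\Sigma^2:=\sum_{i,l}\omega_i\zeta_{il}^2 .
\]
We claim that, for $j\ne i$,
\[
\omega_i|D^i||\delta_j|\le C\,\Xi^{1/2}\big[\mu^{-1}\Sigma+\mu k_j\Sigma+r(w)k_j^2\big].
\]
For $p=2$ this is the second bound in Lemma \ref{lem-a} (ii). For $p=2/3$ and $|\phi_j|\le b_0$ it follows from the same bound, because then $\omega_i=1$ and $|\zeta_{jj}|\le\mu\Sigma$. For $|\phi_j|>b_0$ the first bound gives $|\delta_j|\le C|\zeta|$, which suffices.

By It\^o's formula, \eqref{hatG} and the boundedness of $D$,
\[
\cL\Xi\ge\Sigma^2-C\,\Xi^{1/2}\Big[\mu^{-1}\Sigma+\sum_j\big(\mu k_j\Sigma+r(w)k_j^2\big)\Big]-C\mu^{-2}(\Xi+m).
\]
Young's inequality now gives
\begin{equation}\label{Xi}
\cL\Xi\ge-\cW\,(\Xi+R^2)-C\mu^{-2}m,\qquad \cW:=C\Big(\mu^{-2}+\mu^2\sum_jk_j^2\Big),\quad R:=\frac{r(w)}{\mu^2}.
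\end{equation}

{\bf Step 2.} By Lemma \ref{lem-occ}, the expected integral of $\cW$ over a time $h$ is at most $C(\mu^{-2}h+\mu^2\Lambda(w)\sqrt h)$. This is at most $\frac12$ for $h=b\Lambda(w)^{-p}$, if $b$ is small.

Let $w_n:=2^{-n}w_0$, with corresponding $\Xi^n,\cW_n,R_n$. Put $t_0:=t$ and $t_{n+1}:=(t_n+b\Lambda(w_n)^{-p})\wedge T$. Since $\sum_n\Lambda(w_n)^{-p}\ge\Theta_p(w_0)$, we have $t_n=T$ for some finite $n$. Note that $\Xi^n\le\Xi^{n+1}$ and that each $\cW_n$ is bounded. By \eqref{Xi} and Khas'minskii's lemma,
\[
\Xi^n_{t_n}\le\E\Big[e^{\int_{t_n}^{t_{n+1}}\cW_nds}\,\Xi^{n+1}_{t_{n+1}}+C_n\int_{t_n}^{t_{n+1}}m\,ds\,\Big|\,\mathcal F_{t_n}\Big]+2R_n^2 .
\]
We iterate this finitely many times, using $D_T=0$ and the same lemma:
\begin{equation}\label{Dest}
|D_t|^2\le\sum_{n\ge0}2^{n+1}R_n^2+C(w_0,t)\,\E\int_t^Tm\,ds .
\end{equation}
If $p=2$, then $R_n\le2^{-n}r(w_0)$. If $p=2/3$, then $R_n\le Cr(w_n)\Lambda(w_n)\le Cw_n$. Letting $\e\to0$ finishes the proof.
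\end{proof}

By Lemma \ref{lem-a} (iv), the proposition gives the first line of \eqref{size}. If $\theta_p=\infty$, then $w_0$ is arbitrary, and $\V(t,x)\subset\{v(t,x)\}$. Lemma \ref{lem-BSDE} (i) with $\zeta=0$ gives the reverse inclusion. For an exact equilibrium $m=0$, and the proof of \eqref{Dest}, started at any $s\in[t,T]$, gives $D_s=0$. Hence $\zeta=0$ and $\alpha=\bar a$ a.e. This proves part (i) of both theorems.

\section{The nondegeneracy of the set value}\label{sect-lower}

Assume \eqref{T} and $\theta_p<\infty$. We treat two cases together.

\smallskip
\emph{Case 1:} $x^*$ is a junction. Put $p:=2$, $\cJ:=\{1,\dots,N\}$ and $\f:=\tilde\phi$.

\emph{Case 2:} $x^*$ is a twist point. Put $p:=2/3$, $\cJ:=\{1\}$ and $\f_1:=\tilde\phi_1$. Let $\f_2,\dots,\f_N$ be affine functions of $x$ vanishing at $x^*$, such that $\td\f(T,x^*)$ is invertible.

\subsection{The radii}

Given $K\ge1$, define $w=w(t)$ for $t$ near $T$ by $K^p\Theta_p(w)=T-t$. Write $r:=r(w)$, $\Lambda:=\Lambda(w)$, and
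\[
\ell:=(K/\Lambda)^{p/2},\qquad\kappa:=\frac1{\ell\Lambda}.
\]
Thus $\kappa=1/K$ in Case 1 and $\kappa=\ell^2/K$ in Case 2. Since $\Theta_p<\infty$ we have $\Lambda(0+)=\infty$, so $w,r,\ell\to0$ as $t\to T$. As $k$ is nonincreasing and $zk(z)$ is nondecreasing, $|w\pa_w\log k_w|\le1$, and therefore $|w\pa_w\log\Lambda|\le2$. With Lemma \ref{lem-a} (iii) we get
\begin{equation}\label{scales}
\dot w=-w/\ell^2,\qquad|\dot\ell|\le2/\ell,\qquad|\dot r|\le2r/\ell^2,\qquad r/\ell\le2\kappa w .
\end{equation}

Call $\Psi(t,z)\in C^{1,2}$ a \emph{profile} if it is even and convex in $z$, with $\Psi(t,0)=0$, $|\Psi'|\le1$ and $|\pa_t\Psi|\le4|z|/\ell^2$. Here primes denote derivatives in $z$. For $\lambda\ge1$ its \emph{defect} is
\[
\cD_\lambda\Psi:=\frac\lambda\ell\Psi''+\frac{\lambda^2}{\ell^2}\big(1-|\Psi'|\big)^2 .
\]
Define $\psi$ by $\psi''=k_w^2/\Lambda$ and $\psi(t,0)=\psi'(t,0)=0$. It is a profile, because $|w\pa_w\psi''|\le4\psi''$. Moreover $1-|\psi'(z)|=\Lambda(|z|+w)/\Lambda\le2k_w(z)/\Lambda$, and $k$ is integrable at $0$. Hence, for $t$ near $T$,
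\begin{equation}\label{psi}
\psi''/\ell=\kappa k_w^2,\qquad\cD_\lambda\psi\le5\lambda^2\kappa k_w^2,\qquad\psi(z)\ge|z|-C\kappa\ell\quad\text{for }|z|\le1 .
\end{equation}

Fix a closed ball $O_*$ around $x^*$ in which $x^*$ is the only zero of $\f(T,\cdot)$, and set
\[
\chi:=1-\frac{|\f|^2}{\ell^2}+\Gamma,\qquad\Gamma:=\ell^{-1-\beta/2}\sum_{j\in\cJ}|\f_j|^{1+\beta},\qquad\cO_t:=\{x\in O_*:|\f|<2\ell,\ \chi>0\}.
\]
The sets $\cO_t$ shrink to $x^*$ as $t\to T$. For $t$ near $T$ we have $\chi<0$ where $|\f|=2\ell$, so $X_t$ can leave $\cO_t$ only through $\{\chi=0\}$. By the inverse function theorem, $\f(t,\cdot)$ has a zero $x^*(t)\to x^*$, and $\chi=1$ there.

The estimates in this and the next subsection hold on $\cO_t$, for $t$ close enough to $T$ depending on all parameters. The constants $C$ do not depend on $K$ or $\lambda$. Write
\[
k_j:=k_w(\f_j)\le C\cK\quad(j\in\cJ),\qquad\cE:=\frac{\cK}{\ell\chi}.
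\]
The term $\Gamma$ is included in $\chi$ to absorb all errors of order $\cE$.

\begin{lem}\label{lem-rho}
There are $L\ge2$ and $b_1,C_1>0$, independent of $K$, with the following property. Let $i\in\cJ$ and $\lambda\ge L$, let $\Psi$ be a profile, and let $r_*(t)>0$ satisfy $|\dot r_*|\le4r_*/\ell^2$. Then
\[
\rho=\rho[r_*,\lambda,\Psi,i]:=r_*\,\chi^L\exp\Big(\frac1\ell\sum_{j\in\cJ}\psi(\f_j)-\frac\lambda\ell\Psi(\f_i)\Big)
\]
satisfies $|\td\log\rho|\le C\lambda/(\ell\chi)$ and
\begin{equation}\label{Lrho}
\frac{\cL\rho}\rho\ge b_1\Big[\frac1{\ell^2\chi^2}+\frac{\lambda^2}{\ell^2}+\kappa\sum_{j\in\cJ}k_j^2+\ell^{-\beta/2}\cE\Big]-C_1\cD_\lambda\Psi(\f_i).
\end{equation}
\end{lem}

\begin{proof}
In this proof $C$ is also independent of $L$. On $\cO_t$, the matrices $\td\f$ and $(\td\f)^{-1}$ are bounded, $|\cL\f|\le C\cK$, and $\cK\asymp\sum_{j\in\cJ}|\f_j|^{\beta-1}$ by \eqref{tildephi}. It\^o's formula applies to $|z|^{1+\beta}$, whose derivative is absolutely continuous. Using \eqref{scales}, we obtain
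\[
\chi\le2,\qquad|\td\Gamma|\le C\ell^{\beta/2-1},\qquad|\td\chi|\le\frac C\ell,\qquad\cL\chi\ge\frac{\cK}{C\ell^{1+\beta/2}}-\frac C{\ell^2}.
\]
This gives the gradient bound. Together with \eqref{psi} it also gives
\[
\cL\log\rho\ge-\frac{CL}{\ell^2\chi^2}-\frac{C\lambda}{\ell^2}+\Big(\frac{\ell^{-\beta/2}}C-C\lambda\Big)\cE+\frac\kappa C\sum_{j\in\cJ}k_j^2-\frac{C\lambda}\ell\Psi''(\f_i).
\]

Put $y:=\f/\ell$ and $\xi:=2Ly/\chi+\lambda\Psi'(\f_i)e_i$. Once $L\ell^{\beta/2}\le1$,
\[
\big|\td\log\rho+\ell^{-1}(\td\f)^\top\xi\big|\le C/(\ell\chi).
\]
The two terms of $\xi$ do not cancel, since $y_i\Psi'(\f_i)\ge0$. Also $|\Psi'|^2\ge\frac12-(1-|\Psi'|)^2$, and either $|y|^2\ge\frac12$ or $\chi\ge\frac12$. Hence
\[
|\xi|^2\ge\frac{4L^2|y|^2}{\chi^2}+\lambda^2|\Psi'|^2\ge\frac{L^2}{16\chi^2}+\frac{\lambda^2}4-\lambda^2\big(1-|\Psi'|\big)^2 .
\]
Now use $\cL\rho/\rho=\cL\log\rho+\frac12|\td\log\rho|^2$. For large $L$ and $\lambda\ge L$, the terms quadratic in $L$ and $\lambda$ dominate the linear ones, and \eqref{Lrho} follows.
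\end{proof}

From now on $L$ is fixed, and $C$ may depend on it.

\subsection{The ellipsoids}

\begin{prop}\label{prop-P}
For a suitable $K$ and all $t$ near $T$ there is a continuous invertible matrix function $P(t,x)$, $x\in\cO_t$, such that $|P|/(r\chi^L)$ is bounded and the hypotheses of Theorem \ref{thm-sub} hold as long as $X_t\in\cO_t$. In Case 1, $P=r\tilde M$ at $(t,x^*(t))$.
\end{prop}

\begin{proof}
We choose first $\lambda$, then $K$, and then $T-t$. The constants in $O(\cdot)$, and the constants $b_\lambda>0$, may depend on $\lambda$ but not on $K$. The symbol $o(\cdot)$ refers to $t\to T$, uniformly in $x\in\cO_t$ and $\nu$.

{\bf Step 1.} We take $P:=QR$ with $R:={\rm diag}(\rho_1,\dots,\rho_N)$, and $\rho_j:=\rho[r,\lambda,\psi,j]$ for $j\in\cJ$.

In Case 1 put $\lambda:=L$ and $Q:=\tilde M$. The $\rho_j$ are then comparable with each other.

In Case 2 let $n:=\td\phi_1(T,x^*)$, and let $\xi_2,\dots,\xi_N$ be an orthonormal basis of $n^\perp$. With the constant matrix $A$ of Definition \ref{defn-points}, put
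\[
Q_1:=\tilde M_1-\f_1\frac{An}{|n|^2},\qquad Q_i:=A\xi_i\quad(i\ge2).
\]
Fix a smooth even convex $h$ with $h(0)=0$ and $h'=1$ on $[1,\infty)$. Then $\Psi:=\frac\ell\lambda h(\lambda z/\ell)$ is a profile, and we put
\[
\rho_2=\dots=\rho_N:=\rho[\lambda^{-3/4}\ell r,L,\Psi,1],\qquad\1_*:=\1_{\{|\f_1|\le\ell/\lambda\}} .
\]
We have $\ell\rho_1/\rho_2=\lambda^{3/4}\exp\big((L\Psi-\lambda\psi)(\f_1)/\ell\big)$. So by \eqref{psi},
\begin{equation}\label{ratio}
\rho_2=O(\ell\rho_1),\qquad\tfrac13\lambda^{3/4}\1_*\le\frac{\ell\rho_1}{\rho_2}\le3\lambda^{3/4},\qquad\cD_L\Psi(\f_1)\le\frac{C\lambda}{\ell^2}\1_* .
\end{equation}
In Case 1 we set $\1_*:=0$.

In both cases $Q$, $Q^{-1}$ and $\td Q$ are bounded, $|\cL Q|\le C\cK$, and
\begin{equation}\label{QM}
|Q_{jj}|+|Q_j-M_j|\le C|\phi_j|,\qquad j\in\cJ .
\end{equation}
Put $\sigma_{il}:=\nu_i\pa_l\rho_i+\rho_i\eta_{il}$. Then $\zeta_l=Q\sigma_l+(\pa_lQ)R\nu$, and the product rule turns \eqref{sub} into
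\begin{equation}\label{Sformula}
\begin{aligned}
\cS={}&\sum_i\nu_i^2\frac{\cL\rho_i}{\rho_i}+\sum_{i,l}\nu_i\eta_{il}\,\pa_l\log\rho_i-\frac12|\eta|^2\\
&+\nu^\top R^{-1}Q^{-1}\Big[(\cL Q)R\nu+\sum_l(\pa_lQ)\sigma_l+G(\zeta)\Big].
\end{aligned}
\end{equation}

{\bf Step 2.} We choose $\eta:=\eta^a+\eta^b$. For $j\in\cJ$ we have $Q_{jj}(T,x^*)=0$, so $Q_{jj'}(T,x^*)\ne0$ for some $j'\ne j$. The columns of $\eta^a$ are
\[
\eta^a_j:=\gamma k_j\,{\rm sgn}(Q_{jj'})\,(\nu_je_{j'}-\nu_{j'}e_j)\quad(j\in\cJ),\qquad\gamma:=K^{-1/6}\kappa^{1/2},
\]
and the other columns vanish. In Case 1, $\eta^b:=0$. In Case 2,
\[
\eta^b:=\frac{\sqrt\lambda}\ell\1_*\Big(e_1\bt^\top-\nu_1\sum_{i\ge2}e_i\xi_i^\top\Big),\qquad\bt:=\sum_{i\ge2}\nu_i\xi_i .
\]
Then $\nu^\top\eta=0$, and $\eta$ is bounded when $t$ stays away from $T$.

Let $j\in\cJ$. By \eqref{QM} and $|\phi_j|k_j\le C$,
\[
\zeta_{jj}=s_j+\tilde s_j,\qquad s_j:=\gamma|Q_{jj'}|\rho_{j'}k_j\nu_j,\qquad\tilde s_j=O\big(\rho_j/(\ell\chi)\big).
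\]
Since $rk_j\le w$ and by \eqref{scales}, $s_j=O(\gamma w)$ and $\tilde s_j=O(\kappa w)$. So both are at most $w$ in size when $K$ is large. By Lemma \ref{lem-a}, the slope of $a$ between $\phi_j+\tilde s_j$ and $\phi_j+\zeta_{jj}$ is at least $\beta k(|\phi_j|+2w)\ge\frac\beta2k_j$. The same lemma gives $a(\phi_j+\tilde s_j)-a(\phi_j)=O(\rho_j\cE)$. In both cases $\rho_{j'}/\rho_j\ge b_\lambda(K\kappa)^{1/2}$. Therefore
\begin{equation}\label{gain}
\frac{\nu_j\delta_j}{\rho_j}\ge b_\lambda K^{1/3}\kappa k_j^2\nu_j^2-O(\cE),\qquad|\eta^a|^2\le K^{-1/3}\kappa\sum_{j\in\cJ}k_j^2 .
\end{equation}

Take $K$ so large that also $b_\lambda K^{1/3}\ge5C_1\lambda^2$ and $K^{-1/3}\le b_1$. Then the gain in \eqref{gain} covers the defect of $\psi$, and the third term in \eqref{Lrho} covers $|\eta^a|^2$. With \eqref{psi} and \eqref{ratio} we obtain
\begin{equation}\label{S0}
\begin{aligned}
\cS_0&:=\sum_i\nu_i^2\frac{\cL\rho_i}{\rho_i}+\sum_{j\in\cJ}\frac{\nu_j\delta_j}{\rho_j}-|\eta^a|^2\\
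&\ge\frac{b_1}{\ell^2}\Big(\frac1{\chi^2}+\lambda^2\sum_{j\in\cJ}\nu_j^2\Big)+\frac{b_1}2\ell^{-\beta/2}\cE-\frac{C\lambda}{\ell^2}\1_* .
\end{aligned}
\end{equation}
Put $\cN:=1/(\ell\chi)+|\eta^a|$. Then $\cN=O(\cE)$, $|\eta^a|/(\ell\chi)=O(\cE)$, and $|\sigma|+|\zeta|=O(\rho_1\cN)=O(w)$. By \eqref{QM} and Lemma \ref{lem-a} (ii),
\begin{equation}\label{mismatch}
|(M_j-Q_j)\delta_j|\le Ca(|\phi_j|)|\zeta|=o(\rho_1\cN),\qquad j\in\cJ .
\end{equation}

{\bf Step 3.} Consider Case 1. By \eqref{G} and \eqref{mismatch}, $G(\zeta)=Q\delta+O(\rho_1\cN)$. Since the radii are comparable, \eqref{Sformula} gives $\cS\ge\cS_0-O(\cE)$. By \eqref{S0} this is nonnegative for $t$ near $T$.

{\bf Step 4.} Consider Case 2. Let $\hat\sigma:=\sigma^\top e_1$ be the first row of $\sigma$. Since $\rho_2=O(\ell\rho_1)$, we have $\zeta=Q_1\hat\sigma^\top+o(\rho_1\cN)$. For $l\ge2$ the function $a$ is $C^1$ near $\phi_l(T,x^*)$, and $\zeta=o(1)$. Thus
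\[
\delta_l=\big(a'(\phi_l)M_{l1}\big)(T,x^*)\,\hat\sigma_l+o(\rho_1\cN),\qquad l\ge2 .
\]
Only the first column of $Q$ varies, and $\td Q_1=\td M_1-Ann^\top/|n|^2$ at $(T,x^*)$. Also $\delta=o(1)$. So \eqref{G}, \eqref{mismatch} and the definition of $A$ give
\[
\sum_l(\pa_lQ)\sigma_l+G(\zeta)=Q_1\big(\delta_1+\hat\sigma\cdot\bar a\big)+\Big(A-\frac{Ann^\top}{|n|^2}\Big)\hat\sigma+o(\rho_1\cN).
\]
The middle term on the right equals $\sum_{i\ge2}Q_i(\xi_i\cdot\hat\sigma)$. Hence the second line of \eqref{Sformula} equals
\begin{equation}\label{coupling}
\frac{\nu_1\delta_1}{\rho_1}+\frac{\rho_1}{\rho_2}\Big(\nu_1\,\bt\cdot\td\log\rho_1+\frac{\sqrt\lambda}\ell\1_*|\bt|^2\Big)+O(\cE)+o\Big(\frac1{\ell^2\chi^2}\Big).
\end{equation}

Since $\bt\cdot n=0$, we have $\bt\cdot\td\f_1=o(1)$. This has two consequences. First, $|\bt\cdot\td\log\rho_1|\le C/(\ell\chi)$ with $C$ independent of $\lambda$. Second,
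\[
\sum_{i,l}\nu_i\eta^b_{il}\,\pa_l\log\rho_i=\frac{\sqrt\lambda}\ell\1_*\,\nu_1\,\bt\cdot\td\log\frac{\rho_1}{\rho_2}=o(\ell^{-2}).
\]
The corresponding sum for $\eta^a$ is $O(\cE)$, and $\frac12|\eta|^2\le|\eta^a|^2+N\lambda\ell^{-2}\1_*$. Combining \eqref{ratio}, \eqref{Sformula}, \eqref{S0} and \eqref{coupling}, we find for $t$ near $T$
\[
\ell^2\cS\ge\frac{b_1}{2\chi^2}+b_1\lambda^2\nu_1^2-\frac{C\lambda^{3/4}|\nu_1|}\chi+\1_*\Big(\frac13\lambda^{5/4}|\bt|^2-C\lambda\Big).
\]
Here $\nu_1^2+|\bt|^2=1$, and $C\lambda^{3/4}|\nu_1|/\chi\le b_1/(2\chi^2)+C\lambda^{3/2}\nu_1^2$. So $\cS\ge0$ if $\lambda$ was chosen large enough.
\end{proof}

\subsection{Proof of Theorems \ref{thm-junction} (ii) and \ref{thm-twist} (ii)}\label{sect-spread}

{\bf Step 1.} Fix $t_1$ near $T$. Apply Theorem \ref{thm-sub} to the $P$ of Proposition \ref{prop-P}, up to the first time $\tau$ at which $\chi=0$ or $T$ is reached. Then $P_\tau=0$, so $D_\tau=0$, and we continue with $\zeta=0$. Thus \eqref{D} can be steered to $D_T=0$ from any $\mathcal F_{t_1}$-measurable value of the form $P(t_1,X_{t_1})U_0\1_{\{X_{t_1}\in\cO_{t_1}\}}$ with $|U_0|<1$.

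In Case 1, Lemma \ref{lem-BSDE} (i) now gives $\V_0\supset v+C^{-1}r(w(t_1))\dbB$ at $(t_1,x^*(t_1))$. Since $K^2\Theta_2(w(t_1))=T-t_1$, Lemma \ref{lem-a} (iv) yields the second line of \eqref{size}.

In both cases there are $r_1>0$ and $0<b\le\frac18$ such that $D$ can be steered to zero whenever
\begin{equation}\label{target}
|D_{t_1}|\le r_1\1_{\{|X_{t_1}-x^*(t_1)|<2b\}} .
\end{equation}

{\bf Step 2.} Given $t<T$ and $x$, take $t_1>t$ as above. We steer every small initial value to \eqref{target}. Let $\vartheta$ be smooth, compactly supported, and equal to $1$ near $0$. Put $u:=\sum_j|\tilde\phi_j|^{1+\beta}\vartheta(\tilde\phi_j/\e)$. By Lemma \ref{lem-reg} and \eqref{tildephi},
\[
|u|+|\td u|\le C\e^\beta,\qquad\cL u\ge(C^{-1}-C\e^\beta)\cK-C_\e .
\]
For small $\e$, a suitable multiple $\hat u$ of $u$ therefore satisfies $|\hat u|\le b^2/4$, $|\td\hat u|\le b/4$ and $\cL\hat u\ge C_G\cK-C$.

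Let $\mathbf x(s)$ be the affine path from $(t,x)$ to $(t_1,x^*(t_1))$, and put $\hat\chi:=b^2-|X_s-\mathbf x(s)|^2+\hat u$. While $\hat\chi>0$,
\[
|X-\mathbf x|<2b,\qquad|\td\hat\chi|\le1,\qquad\cL\hat\chi\ge C_G\cK-C_2,
\]
and $|\td\hat\chi|\ge b$ if $\hat\chi\le b^2/4$. Let $P$ be the identity matrix times $\rho:=r_1e^{\mu(s-t_1)}\hat\chi^2$, and let $\eta:=0$. By \eqref{G},
\[
\rho\,\cS\ge\cL\rho-C_G\cK|\td\rho|\ge r_1e^{\mu(s-t_1)}\big[\mu\hat\chi^2-2C_2\hat\chi+|\td\hat\chi|^2\big]\ge0
\]
for large $\mu$. Apply Theorem \ref{thm-sub} until $\hat\chi=0$ or $s=t_1$, and in the first case continue with $\zeta=0$. This steers any $y$ with $|y|<\rho(t,x)$ to \eqref{target}. Since $\rho(t,x)>0$, Step 1 and Lemma \ref{lem-BSDE} (i) complete the proof.\qed

\section{An application: generic games with power costs}\label{sect-generic}

In this section $f$, $g$ and $v$ are $2\pi$-periodic in each $x_j$. The proof of Lemma \ref{lem-Nash} provides such a $v$. We do not assume \eqref{T}, and $T$ is arbitrary.

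\begin{prop}\label{prop-periodic}
For periodic data, Theorems \ref{thm-junction} (ii) and \ref{thm-twist} (ii) remain true if \eqref{T} is assumed only at $t=T$.
\end{prop}

\begin{proof}
Condition \eqref{T} holds on some $[T_0,T]$, which settles the case $t\ge T_0$. At time $T_0$, the radius found in Step 2 of Section \ref{sect-spread} is bounded below for $x$ in a period cell, and the construction allows $x$ to be replaced by $X_{T_0}$. In any other cell we use the corresponding translate of $x^*$. So for some $r_0>0$, every $y$ with $|y|<r_0$ can be steered to zero from time $T_0$, whatever $X_{T_0}$ is. For $t<T_0$ we take $\zeta=0$ on $[t,T_0]$, which keeps $D=y$ because $G(0)=0$.
\end{proof}

Let $c(u)=|u|^q/q$ with $q\ge2$, and fix $0<\beta_0<1/(q-1)$. Let $\cX$ be the closure of the smooth periodic pairs $(f,g)$ in $C^{\beta_0/2,\beta_0}\times C^{2+\beta_0}$. Let $\cX_0\subset\cX$ be the open set on which $\max_j\|\pa_jg^j\|_\infty<1$. This means that the constraint $|\alpha^j|\le1$ is inactive at time $T$.

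\begin{thm}\label{thm-generic}
Fix $N\ge2$ and $T>0$.

(i) If $2\le q<3$, then for a residual set of data in $\cX$, $\V(t,x)$ is a singleton for all $(t,x)$.

(ii) If $q>3$, then for an open dense set of data in $\cX_0$, $v(t,x)$ is an interior point of $\V_0(t,x)$ for all $t<T$ and all $x$.
\end{thm}

\begin{proof}
(i) {\bf Step 1.} Call the data \emph{regular} if \eqref{Nash} has a smooth periodic solution for which $0$ is a regular value of each map $(t,x)\mapsto\phi_j(t,x)$. We show that regular data are dense.

Take smooth data, and $\beta_0<\beta_1<1/(q-1)$. Since $F$ is locally H\"older of order $1/(q-1)$, the Schauder estimates give $v\in C^{1+\beta_1/2,2+\beta_1}$. Choose smooth periodic $v_n$, bounded in this space and converging uniformly to $v$. Add to $v_n^j$ a small generic combination of $\sin x_j$ and $\cos x_j$. By the parametric form of Sard's theorem, $0$ is then a regular value of $\pa_jv^j_n$. The data $f_n:=-\cL v_n-F(\td v_n)$ and $g_n:=v_n(T,\cdot)$ are regular, and by interpolation they converge to $(f,g)$ in $\cX$.

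{\bf Step 2.} Fix regular data. We have $k(z)^2\le z^{-\iota}$ with $\iota:=2(q-2)/(q-1)<1$. Cover the space-time torus by finitely many boxes, on each of which one of $|\phi_j|$, $|\pa_l\phi_j|$, $|\pa_t\phi_j|$ is bounded below. Consider the contribution of one box to $\E\int_{t+h}^{t+2h}|\phi_j(s,X_s)|^{-\iota}ds$.

In the first two cases it is at most $Ch^{1-\iota/2}$, as in the proof of Lemma \ref{lem-occ}. In the third case we bound the density of $X_s$ by $2^{N/2}$ times that of $X_{t+2h}$ and integrate in $s$ first, which gives $Ch^{1-\iota}$. Summing over dyadic $h$,
\[
\sup_{t,x}\ \E\int_t^{(t+h)\wedge T}k(|\phi_j|)^2ds\le Ch^{1-\iota}.
\]
By Khas'minskii's lemma, $\int_t^T\sum_jk(|\phi_j|)^2ds$ has all exponential moments, uniformly in $(t,x)$.

For an $\e$-equilibrium, \eqref{hatG} and the first bound in Lemma \ref{lem-a} (ii) give $\cL|D|^2\ge-\cW|D|^2-Cm$, with $\cW:=C(1+\sum_jk(|\phi_j|)^2)$. Hence
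\[
|D_t|^2\le C\,\E\Big[e^{\int_t^T\cW ds}\int_t^Tm\,ds\Big]\le C\Big(\E\int_t^Tm\,ds\Big)^{1/2}.
\]
So the payoffs of $\e$-equilibria converge to $v(t,x)$ as $\e\to0$, uniformly in $(t,x)$.

{\bf Step 3.} If two pairs of data satisfy $T\|f-f'\|_\infty+\|g-g'\|_\infty\le\e$, then their payoffs differ by at most $\e$, and every $\e$-equilibrium of one game is a $3\e$-equilibrium of the other. By Step 2, for each $n$ the set of data with $\sup_{t,x}{\rm diam}\,\V(t,x)<1/n$ contains a neighborhood of every regular pair. By Step 1 the intersection of these sets is residual. Finally, $\V(t,x)$ always contains $v(t,x)$.

(ii) Here $\theta_{2/3}<\infty$. By Proposition \ref{prop-periodic}, it suffices to show that the data which satisfy \eqref{T} at time $T$ and have a twist point form an open dense subset of $\cX_0$. Openness follows from the implicit function theorem.

For density we may assume, by Sard's theorem as above, that $g$ is smooth and satisfies \eqref{T} at time $T$. Let $x^*$ be a maximum point of $g^1$. We perturb the $2$-jet of $g$ at $x^*$, keeping $\pa_1g^1(x^*)=0$. First make $\pa_lg^l(x^*)\ne0$ for $l\ge2$, and then fix these values. Now $x^*$ is a twist point if and only if
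\[
\det\begin{pmatrix}A&M_1\\ \td\phi_1^\top&0\end{pmatrix}\ne0 .
\]
This determinant is a polynomial in the remaining entries of the jet. It is nonzero when $\td\phi_1=e_1$, $\td M_1=0$ and $M_{ij}=1$ for all $i\ne j$, because this $M$ is invertible. It is therefore nonzero on a dense set of jets.
\end{proof}

\section{Further discussions}\label{sect-further}

\subsection{Set-valued PDEs for games}

The Hamiltonian $f+F$ of our game is single valued and locally H\"older, so the set-valued equation of \cite{IZ} contains no control other than the tangential volatility. In the nondegenerate regime that term alone opens the set value. The ellipsoids of Proposition \ref{prop-P} satisfy the subsolution inequality and collapse onto $g$ at time $T$, yet they are not contained in $\{v\}$. A PDE characterization of set values of games must therefore rule out the singleton $\{v\}$, even when $v$ is the unique classical solution of \eqref{Nash}. One way to do so is to require maximality, as in \cite{APS,Sannikov}. Our results also show that Lipschitz continuity cannot be weakened to continuity in the singleton result of \cite{QZ}.

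\subsection{What is not proved}

We have bounded the set value from both sides, but we have not shown that its boundary is smooth, or that $\V={\rm cl}\,\V_0$ in the nondegenerate regime. The two tests are sharp under the stated geometric conditions. For $N\ge3$ and costs with $\theta_2<\infty=\theta_{2/3}$, we do not treat the case in which some but not all switching surfaces meet. In Theorem \ref{thm-generic} (ii), the restriction to $\cX_0$ ensures that the other players respond to incentives near the twist point, and we do not know whether it can be removed.

\appendix
\section{Some technical proofs}

\noindent{\bf Proof of Lemma \ref{lem-a}.}
Put $z_0:=c'(1)$. Then $a=(c')^{-1}$ on $[0,z_0]$ and $a=1$ on $[z_0,\infty)$. So $a$ is concave on $[0,\infty)$, and it is clearly odd. By monotonicity and doubling,
\[
\frac{uc''(u)}{2C_0}\le\frac u2c''\Big(\frac u2\Big)\le c'(u)\le uc''(u).
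\]
At $z=c'(u)$ this says that $\beta\le za'(z)/a(z)\le1$ for $\beta\le1/(2C_0)$. Integrating gives $a(z)\le(z/z_0)^\beta$, which proves (i).

By concavity and oddness, $|a(z+s)-a(z)|\le2a(|s|)=2k(|s|)|s|$. In particular $a$ is H\"older. If $|s|\le|z|$, then $z$ and $z+s$ lie on the same side of $0$, and the slope between them is at most $k(|z|)$. So
\[
|a(z+s)-a(z)|\le2k(|z|\vee|s|)\,|s| .
\]
This gives the first bound in (ii). If $|z|\vee|s|\ge w$, the right side is at most $4k_w(z)|s|$. Otherwise the left side is at most $2a(w)=2r(w)k(w)^2\le8r(w)k_w(z)^2$. This proves (ii).

For (iii), $\Lambda(w)\le\int_0^\infty\min\{k(w),1/z\}^2dz=2k(w)$. For (iv) let $w=c'(u)$. Then $\int_w^{z_0}a'(z)^2dz=\int_u^1ds/c''(s)$, so (i) gives $\Lambda(w)\asymp I(u)$ and $dw/w\asymp du/u$.\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem-occ}.}
We first show that
\begin{equation}\label{layer}
\cP_h\1_{\{|\phi_j(s,\cdot)|\le z\}}\le\min\{1,Cz/\sqrt h\},\qquad z>0 .
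\end{equation}
Let $2b$ be the infimum in \eqref{T}. We may assume $z\le b$. Tile $\R^N$ by cubes of a small fixed side. Since $\td\phi_j$ is uniformly continuous, on each cube that meets $\{|\phi_j(s,\cdot)|\le b\}$ some $|\pa_l\phi_j|$ is bounded below by a fixed constant. Within such a cube, $\{|\phi_j(s,\cdot)|\le z\}$ meets each line parallel to $e_l$ in an interval of length at most $Cz$. The suprema of the one-dimensional Gaussian density over the cells of the grid have sum at most $C/\sqrt h$. Grouping the cubes according to $l$ and using Fubini's theorem, we obtain \eqref{layer}. Both estimates of the lemma follow by the layer cake formula, since $k_w(z)^2$ and $|z|^{\beta-1}$ decrease to zero in $|z|$.\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem-Nash}.}
Approximate $F$ locally uniformly by Lipschitz functions $F_n$ with $|F_n(z)|\le C(1+|z|)$. By Picard iteration there is a solution of
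\[
v_n(t)=\cP_{T-t}g+\int_t^T\cP_{s-t}\big[f(s)+F_n(\td v_n(s))\big]ds .
\]
It satisfies $\|\td v_n(t)\|_\infty\le C+C\int_t^T(s-t)^{-1/2}\|\td v_n(s)\|_\infty ds$. By the singular Gronwall lemma, $\td v_n$ is bounded uniformly in $n$. Hence $\cL(v_n-g)$ is uniformly bounded, and $v_n-g$ and its gradient are uniformly bounded and H\"older. A subsequence converges locally uniformly, with its gradient, to a solution $v$ of the integral equation for $F$. Now $F(\td v)$ is bounded and H\"older, so $v$ is classical by the Schauder estimates \cite[Chapter IV]{LSU}.

Let $v$ satisfy \eqref{T}, let $v'$ be another classical solution, and put $u(t):=\|\td(v'-v)(t)\|_\infty$. For any function $\Phi$ we have $|\td\cP_h\Phi|\le Ch^{-1/2}\cP_{2h}|\Phi|$. By \eqref{G} and Lemma \ref{lem-occ},
\[
u(t)\le C\int_t^T(s-t)^{\beta/2-1}u(s)\,ds .
\]
Thus $u=0$, and the integral equation gives $v'=v$.\qed

\bigskip
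\noindent{\bf Proof of Lemma \ref{lem-reg}.}
Extend $\td v$ to be constant in time outside $[0,T]$. Let $W_n$ be its mollification at scale $2^{-n}$ in $x$ and $4^{-n}$ in $t$, with a compactly supported kernel that is even in $x$. Since $\td v\in C_b^{(1+\beta)/2,1+\beta}$,
\[
|W_n-\td v|\le C2^{-n(1+\beta)},\quad|\td W_n-\td^2v|\le C2^{-n\beta},\quad|\pa_tW_n|+|\td^2W_n|\le C2^{n(1-\beta)} .
\]
The function $\sd$ is Lipschitz for the parabolic distance. Let $\vartheta_n$ be the mollification, at the same scale, of the indicator of $\{\sd\le C_32^{-n}\}$. For large $C_3$ it equals $1$ on $\{\sd\le2^{-n}\}$ and vanishes outside $\{\sd\le2C_32^{-n}\}$. Also $|\td\vartheta_n|^2+|\td^2\vartheta_n|+|\pa_t\vartheta_n|\le C4^n$. Set
\[
W:=W_0+\sum_{n\ge0}\vartheta_n(W_{n+1}-W_n).
\]
The series converges uniformly together with its gradient. In $\td v-W=\sum_n(1-\vartheta_n)(W_{n+1}-W_n)$ only the indices with $2^{-n}\le\sd$ contribute, which gives the first two estimates.

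Applying $\cL$ to the $n$-th term of $W$ gives at most $C2^{n(1-\beta)}\1_{\{\sd\le2C_32^{-n}\}}$, and these bounds sum to at most $C\cK$. By Lemma \ref{lem-occ}, $\E\int_t^T\cK(s,X_s)ds<\infty$. So we may pass to the limit in It\^o's formula for the partial sums.\qed

\end{document}
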